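# A Short Proof of the Implicit Bias of Momentum on Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Papazov, Pesme and Flammarion (2024) showed that momentum gradient flow on a 2-layer diagonal linear network converges to a Bregman projection onto the set of interpolators. The scale and base point of this projection are explicit singular integrals along the trajectory. We give a short, self-contained proof of their theorem, with the same formulas and with the weights allowed to cross zero. Up to a bounded term, the singular integrand is an exact derivative, so it can be integrated directly. A first-order optimality condition then gives both the convergence of the flow and its limit. We also show that the boundedness assumption is redundant, and we obtain the discrete-time theorem from a telescoping sum.

## 1 Introduction

In an overparametrised model, momentum can change which minimiser an algorithm finds. Diagonal linear networks are one setting where this change is known exactly. Without momentum, gradient flow projects its initialisation onto the set of interpolators, in the geometry of the hyperbolic entropy (Woodworth et al., 2020). Papazov, Pesme and Flammarion (2024), henceforth PPF, proved that momentum gradient flow does the same after an explicit, path-dependent rescaling of the initial weights.

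The difficulty is that momentum lets weights cross zero, where the integrals that define the rescaling are singular. The original proof has three stages:

1. Convergence is imported from a theorem of Haraux and Jendoubi (1998), which rests on the Łojasiewicz inequality.
2. The minimisation problem is derived from a second-order mirror flow with time-varying potentials.
3. The rescaling is identified by an induction over the crossing times. The induction carries three statements and reassembles a singular double integral from three regions at each step.

In this note, we replace these stages by the energy identity, one lemma on a scalar linear equation, and strict convexity.

### 1.1 Main Contributions

- We prove Theorem 1 of PPF in full, including the existence of the integrals in its statement and the convergence of the weights. The entire proof is Appendix A. It uses only calculus and basic existence and uniqueness for ODEs.
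- We derive two by-products, neither needed for that proof. The rescaling is a single finite-part integral, and the balancedness assumption implies the boundedness assumption.
- We give a short proof of the companion theorem for stochastic momentum gradient descent.

### 1.2 Related Works

**Momentum and Implicit Bias.** The closest work is PPF, whose proof is the only earlier one we know. Theorems 1 and 2 below are theirs. We also take from them the coordinates $w_\pm$, the equation for the logarithmic derivative and its integration after the last crossing, and the Taylor expansion at a crossing. Our identity (11) is one of their three induction hypotheses. What we add is that it can be obtained in one step, that the other two then follow from it, and that convergence need not be known beforehand. B. Lyu et al. (2025) obtain a related characterisation for a different, first-order model of momentum, assuming convergence to an interpolator.

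**Diagonal Linear Networks.** The hyperbolic entropy is due to Ghai et al. (2020). We follow Woodworth et al. (2020) in reading the integrated gradient as a Lagrange multiplier. Even et al. (2023) treat discrete time without momentum, and Sanyal et al. (2026) study the shifted base point in that setting.

**Convergence Arguments.** The energy identity is classical (see Attouch et al., 2000). We combine it with an easy case of Barbălat's lemma, which we reprove. Checking optimality conditions at cluster points is also a standard device, used for example by K. Lyu and Li (2020).

## 2 Momentum Gradient Flow over Diagonal Linear Networks

**Notations.** Products, quotients, inequalities and scalar functions act on vectors coordinate-wise.

**Regression Problem.** Given samples $(x_i,y_i)_{i=1}^n$ in $\mathbb R^d\times\mathbb R$, let
$$L(\theta)=\frac1{2n}\sum_{i=1}^n(y_i-\langle x_i,\theta\rangle)^2,\qquad V=\operatorname{span}(x_1,\dots,x_n).$$
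As in PPF, the set of interpolators $\mathcal S=\{L=0\}$ is nonempty. It is a translate of $V^\perp$.

**Momentum Gradient Flow.** Fix $\lambda>0$ and write $\theta_t=u_tv_t$. Momentum gradient flow (MGF) is the system
$$\lambda\ddot u_t+\dot u_t+\nabla L(\theta_t)v_t=0,\qquad \lambda\ddot v_t+\dot v_t+\nabla L(\theta_t)u_t=0,$$
with $\dot u_0=\dot v_0=0$. The *balancedness* is $\Delta_t=|u_t^2-v_t^2|$, and we require $\Delta_0>0$. In the coordinates $w_\pm=u\pm v$,
$$\lambda\ddot w_\pm+\dot w_\pm\pm\nabla L(\theta)\,w_\pm=0,\qquad \theta=\tfrac14(w_+^2-w_-^2),\qquad \Delta=|w_+w_-|.\tag{1}$$
The energy $E_t=L(\theta_t)+\frac\lambda2(\|\dot u_t\|^2+\|\dot v_t\|^2)$ is nonnegative and satisfies
$$\dot E_t=-\|\dot u_t\|^2-\|\dot v_t\|^2.\tag{2}$$
So the velocities are bounded and square integrable. In particular, the solution, which is smooth, exists for all $t\ge0$.

**Hyperbolic Entropy.** For $\Delta\in\mathbb R^d_{>0}$, let
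$$\psi_\Delta(\theta)=\frac14\sum_{i=1}^d\Big(2\theta_i\operatorname{arcsinh}\frac{2\theta_i}{\Delta_i}-\sqrt{4\theta_i^2+\Delta_i^2}+\Delta_i\Big).$$
Its gradient is $\nabla\psi_\Delta(\theta)=\frac12\operatorname{arcsinh}(2\theta/\Delta)$, so it is strictly convex. The Bregman divergence of a potential $\psi$ is $D_\psi(\theta,\theta')=\psi(\theta)-\psi(\theta')-\langle\nabla\psi(\theta'),\theta-\theta'\rangle$.

### 2.1 Implicit Bias of Momentum Gradient Flow

We use the two assumptions of PPF. We state the second with a lower limit, so that it presupposes no convergence.

**Assumption 1 (Boundedness).** The trajectory $(u_t,v_t)_{t\ge0}$ is bounded.

**Assumption 2 (Balancedness).** $\liminf_{t\to\infty}\Delta_t>0$.

**Integral Quantities.** Let $w$ be one coordinate of $w_\pm$, and let $g_t$ be the matching coordinate of $\pm\nabla L(\theta_t)$. Then
$$\lambda\ddot w+\dot w+gw=0,\qquad w_0\ne0,\qquad \dot w_0=0.\tag{3}$$
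Let $0<T_1<\dots<T_N$ be the zeros of $w$. Lemma 1 will show that there are finitely many.

If $f$ has a single singular point $T$ in $[a,b]$, with $a<T<b$, its modified principal value is
$$\operatorname{m.p.v.}\int_a^b f=\lim_{\delta\downarrow0}\Big[e^{\delta/\lambda}\int_a^{T-\delta}f+e^{-\delta/\lambda}\int_{T+\delta}^bf\Big].\tag{4}$$
It extends to several singular points by additivity over intervals. PPF define
$$\Omega=\int_0^\infty\operatorname{m.p.v.}\int_0^t\Big(\frac{\dot w_s}{w_s}\Big)^2e^{-(t-s)/\lambda}\operatorname{sgn}(w_tw_s)\,ds\,dt$$
and $\Lambda=M+P+Q$, where
$$M=-\frac2\lambda\int_0^\infty\!\!\int_0^t g_s\,e^{-(t-s)/\lambda}\,\mathbf 1_{\{w_tw_s<0\}}\,ds\,dt,$$
$$P=\mathbf 1_{\{N\text{ odd}\}},\qquad Q=-2\sum_{1\le k<j\le N}(-1)^{j-k}\big(1-e^{-(T_j-T_k)/\lambda}\big).$$

The outer integral in $\Omega$ is improper at infinity and is a symmetric Cauchy principal value (p.v.) at each $T_k$. This agrees with the symmetric excision in PPF's proof. A principal value is necessary, because (11) shows that the integrand has a simple pole at each $T_k$.

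Set $I=\Omega+\Lambda$. Collecting these numbers over the coordinates of $w_\pm$ gives the vectors $I_\pm\in\mathbb R^d$ of PPF. The following lemma identifies $I$.

**Lemma 1.** *Let $g:[0,\infty)\to\mathbb R$ be smooth and let $w$ solve (3). Suppose that*
$$\liminf_{t\to\infty}|w_t|>0,\qquad \dot w\in L^2(0,\infty),\qquad \dot w_t\to0,\qquad g_t\to0.\tag{5}$$
*Then $w$ has finitely many zeros, $\Omega$ and $\Lambda$ are well defined and finite, and*
$$|w_t|\exp\Big(\int_0^tg_s\,ds\Big)\longrightarrow|w_0|\,e^{-I}\qquad\text{as }t\to\infty.$$

We can now state the main theorem.

**Theorem 1 (PPF, Lemma 1 and Theorem 1).** *Under Assumptions 1 and 2, the vectors $I_\pm$ are well defined and finite, and $(u_t,v_t)$ converges. The limit $\theta^{\mathrm{MGF}}=u_\infty v_\infty$ is an interpolator, and*
$$\theta^{\mathrm{MGF}}=\operatorname*{argmin}_{\theta^\star\in\mathcal S}D_{\psi_{\Delta_\infty}}(\theta^\star,\tilde\theta_0),$$
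*where*
$$\Delta_\infty=\lim_{t\to\infty}\Delta_t=\Delta_0\,e^{-(I_++I_-)},\qquad \tilde\theta_0=\tfrac14\big(w_{+,0}^2e^{-2I_+}-w_{-,0}^2e^{-2I_-}\big).$$

### 2.2 Two By-Products

The first by-product is that the four terms of $I$ add up to one Hadamard finite-part integral.

**Corollary 1.** *In the setting of Lemma 1, let $A_\delta=\{t\ge0:|t-T_k|>\delta\text{ for all }1\le k\le N\}$. Then*
$$I=\lambda\lim_{\delta\downarrow0}\Big[\int_{A_\delta}\Big(\frac{\dot w_t}{w_t}\Big)^2dt-\frac{2N}\delta\Big].$$

For $N=0$, this is PPF's formula $I=\lambda\int_0^\infty(\dot w/w)^2$ for weights that never vanish. So their formula survives crossings once the divergence at each zero is subtracted.

The second by-product removes a hypothesis from Theorem 1.

**Proposition 1.** *Assumption 2 implies Assumption 1.*

### 2.3 Sketch of Proof

Without momentum, $w_t\exp(\int_0^tg)$ is constant. With momentum, its logarithm changes by
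$$-R_t,\qquad\text{where}\quad R_t=\ln\Big|\frac{w_0}{w_t}\Big|-\int_0^tg_s\,ds.\tag{6}$$
After the last zero, $R_t$ converges because the dissipated energy is finite.

To find its limit, we evaluate $\Omega$ directly. Up to a bounded term, the inner integrand is a derivative in $s$, and the factors $e^{\pm\delta/\lambda}$ in (4) cancel the variation of the kernel across a zero. This gives the inner integral in closed form. One more integration gives $\Omega=R_\infty-\Lambda$.

Finally, $\nabla\psi_\Delta(\theta)=\frac12\ln|w_+/w_-|$. So Lemma 1 yields the optimality condition of the problem in Theorem 1 at every cluster point of $\theta_t$. Strict convexity leaves only one such point.

## 3 Momentum SGD over Diagonal Linear Networks

Fix $\gamma>0$ and $\beta\in[0,1)$. Let $L_{\mathcal B}$ be the loss averaged over a batch $\mathcal B$ of samples. In the coordinates $w_\pm$, stochastic momentum gradient descent (SMGD) starts from $w_{\pm,1}=w_{\pm,0}$ and reads
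$$w_{\pm,k+1}=w_{\pm,k}\mp\gamma\nabla L_{\mathcal B_k}(\theta_k)\,w_{\pm,k}+\beta(w_{\pm,k}-w_{\pm,k-1}).\tag{7}$$
As in PPF, we suppose that no coordinate of an iterate is exactly zero. We also suppose that each sample is used infinitely often, which holds almost surely under their sampling schemes. Let $r(z)=z-1-\ln|z|$.

**Theorem 2 (PPF, Lemma 2 and Theorem 2).** *Suppose that the iterates converge and that $\Delta_\infty>0$. Then the series*
$$S_\pm=\frac1{1-\beta}\sum_{k\ge1}\Big[r\Big(\frac{w_{\pm,k+1}}{w_{\pm,k}}\Big)+\beta\,r\Big(\frac{w_{\pm,k}}{w_{\pm,k+1}}\Big)\Big]$$
*converge, and the conclusions of Theorem 1 hold for $\theta^{\mathrm{SMGD}}=\lim\theta_k$, with $S_\pm$ in place of $I_\pm$.*

## 4 Conclusion

The implicit bias of momentum on diagonal linear networks follows from tracking $|w_t|\exp(\int_0^tg)$, a quantity that gradient flow conserves. Each zero crossing contributes one boundary term, and the optimality condition that identifies the limit also proves that the limit exists. We do not address whether Assumption 2 holds for generic initialisations at every $\lambda$.

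## Organisation of the Appendix

- Appendix A is the complete proof of Lemma 1 and Theorem 1. It does not use the other appendices.
- Appendix B proves Corollary 1 and Proposition 1.
- Appendix C proves Theorem 2.

## A Continuous-Time Theorem

### A.1 Proof of Lemma 1

Away from the zeros of $w$, let $h=\dot w/w$ and define $R$ by (6). Dividing (3) by $w$ gives
$$\lambda\dot h+h+\lambda h^2+g=0,\qquad\text{that is,}\qquad \frac{d}{dt}(R-\lambda h)=\lambda h^2.\tag{8}$$
By (5), $h$ is square integrable near infinity and tends to $0$. Hence $R_t$ has a finite limit $R_\infty$. We must show that $\Omega$ and $\Lambda$ exist and that $\Omega+\Lambda=R_\infty$.

**Zeros.** If $w$ and $\dot w$ vanished together, uniqueness for the linear equation (3) would give $w\equiv0$. So every zero is simple and isolated. By (5), the zeros form a compact set, so there are finitely many. Put $T_0=0$ and $T_{N+1}=\infty$.

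At a zero $T$, write $w_t=(t-T)z_t$ with $z$ smooth and $z_T\ne0$. Equation (3) at $T$ says $2\lambda\dot z_T+z_T=0$. Since $h_t=1/(t-T)+\dot z_t/z_t$, as $\delta\downarrow0$ we get
$$h_{T\pm\delta}=\pm\frac1\delta-\frac1{2\lambda}+o(1),\qquad \Big|\frac{w_{T+\delta}}{w_{T-\delta}}\Big|\to1.\tag{9}$$

**The Inner Integral.** Fix $t$ with $w_t\neq0$, and set
$$K(t,s)=e^{-(t-s)/\lambda}\operatorname{sgn}(w_tw_s),\qquad F(s)=K(t,s)\,h_s.$$
Then $F(0)=0$ and $F(t)=h_t$. Between zeros, (8) gives
$$F'(s)=K(t,s)\big(\dot h_s+h_s/\lambda\big)=-K(t,s)\big(h_s^2+g_s/\lambda\big).\tag{10}$$

For a zero $T_k<t$, let $\kappa_k(t)=\lim_{s\downarrow T_k}K(t,s)$. For small $\delta$ we have $K(t,T_k\pm\delta)=\pm e^{\pm\delta/\lambda}\kappa_k(t)$. By (9),
$$e^{\delta/\lambda}F(T_k-\delta)-e^{-\delta/\lambda}F(T_k+\delta)=-\kappa_k(t)\,(h_{T_k-\delta}+h_{T_k+\delta})\longrightarrow\frac{\kappa_k(t)}\lambda.$$
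These are exactly the boundary terms at $T_k$ when (4) is applied to $F'$. Therefore
$$\operatorname{m.p.v.}\int_0^tF'(s)\,ds=h_t+\frac1\lambda\sum_{k\ge1:\,T_k<t}\kappa_k(t).$$
The term $K(t,s)g_s$ in (10) is bounded, so its m.p.v. is its ordinary integral. Thus the inner integral of $\Omega$ exists and equals
$$J_t:=\operatorname{m.p.v.}\int_0^tK(t,s)h_s^2\,ds=-h_t-\frac1\lambda\int_0^tK(t,s)g_s\,ds-\frac1\lambda\sum_{k\ge1:\,T_k<t}\kappa_k(t).\tag{11}$$

**The Outer Integral.** We integrate the three terms of (11) over $[0,\tau]$, with $\tau>T_N$, and let $\tau\to\infty$.

*First term.* The function $\ln|w|$ is a primitive of $h$, and by (9) its boundary terms cancel at each zero. So
$$\operatorname{p.v.}\int_0^\tau h_t\,dt=\ln|w_\tau/w_0|.$$

*Second term.* The integral $M$ converges absolutely, because $s<t$ and $w_tw_s<0$ force $s<T_N$. Almost everywhere, $\operatorname{sgn}(w_tw_s)=1-2\cdot\mathbf 1_{\{w_tw_s<0\}}$. Fubini's theorem then gives
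$$\frac1\lambda\int_0^\tau\!\!\int_0^tK(t,s)g_s\,ds\,dt=\int_0^\tau g_s\big(1-e^{-(\tau-s)/\lambda}\big)ds+M+o(1)=\int_0^\tau g_s\,ds+M+o(1).$$
The last equality holds because $g_t\to0$, so that $\int_0^\tau g_{\tau-s}e^{-s/\lambda}ds\to0$ by dominated convergence.

*Third term.* Let $f_k(t)=1-e^{-(t-T_k)/\lambda}$. Since $w$ changes sign at each zero, $\kappa_k/\lambda=(-1)^{j-k}f_k'$ on $(T_j,T_{j+1})$ for $j\ge k$. Hence
$$\frac1\lambda\int_{T_k}^\infty\kappa_k(t)\,dt=(-1)^{N-k}-2\sum_{j=k+1}^N(-1)^{j-k}f_k(T_j).$$
Summing over $k=1,\dots,N$ gives $P+Q$.

Together, the three terms give
$$\operatorname{p.v.}\int_0^\tau J_t\,dt=R_\tau-(M+P+Q)+o(1).$$
So $\Omega$ exists and equals $R_\infty-\Lambda$. ∎

### A.2 Proof of Theorem 1

**Hypotheses of Lemma 1.** By (2), $\dot w_\pm\in L^2(0,\infty)$. Since $\Delta=|w_+w_-|$, Assumptions 1 and 2 give $\liminf|w_{\pm,t}|>0$.

The vector $(u,v,\dot u,\dot v)$ is bounded and solves a polynomial ODE, so each of its time derivatives is bounded. If a function $f$ has a finite limit and $|\ddot f|\le C$, then $\dot f_t\to0$. Indeed, Taylor's formula gives, for every $\eta>0$,
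$$|\dot f_t|\le|f_{t+\eta}-f_t|/\eta+C\eta/2.$$
Applying this to the nonincreasing, nonnegative function $E$ gives $\dot w_{\pm,t}\to0$. Applying it to $\dot w_\pm$ gives $\ddot w_{\pm,t}\to0$. Then (1) gives $\nabla L(\theta_t)\to0$.

So (5) holds in every coordinate. Let $G_t=\int_0^t\nabla L(\theta_s)\,ds$, which lies in $V$. By Lemma 1, the vectors $I_\pm$ are well defined and finite, and
$$|w_{\pm,t}|\,e^{\pm G_t}\longrightarrow a_\pm:=|w_{\pm,0}|\,e^{-I_\pm}>0.\tag{12}$$

**Implicit Regularisation.** Multiplying the two limits in (12) gives
$$\Delta_t\to\Delta_\infty=a_+a_-=\Delta_0e^{-(I_++I_-)}.$$
For $p,q>0$ we have $(p^2-q^2)/(2pq)=\sinh\ln(p/q)$, and so
$$\nabla\psi_{pq}\Big(\frac{p^2-q^2}4\Big)=\frac12\ln\frac pq.\tag{13}$$
Since $\tilde\theta_0=(a_+^2-a_-^2)/4$, dividing the two limits in (12) gives
$$\nabla\psi_{\Delta_t}(\theta_t)+G_t\longrightarrow\frac12\ln\frac{a_+}{a_-}=\nabla\psi_{\Delta_\infty}(\tilde\theta_0).\tag{14}$$

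Let $\bar\theta$ be a cluster point of $\theta_t$ as $t\to\infty$. Then $\nabla L(\bar\theta)=0$, so $\bar\theta\in\mathcal S$ by convexity of $L$. Since $V$ is closed, (14) gives
$$\nabla\psi_{\Delta_\infty}(\bar\theta)-\nabla\psi_{\Delta_\infty}(\tilde\theta_0)\in V.$$
This vector is the gradient at $\bar\theta$ of the strictly convex function $D_{\psi_{\Delta_\infty}}(\cdot,\tilde\theta_0)$. Hence $\bar\theta$ is the unique minimiser of that function on $\mathcal S=\bar\theta+V^\perp$.

The bounded trajectory $\theta_t$ thus has only one cluster point, and it converges to this minimiser. Then $G_t$ converges by (14), and $|w_{\pm,t}|$ converges by (12). The signs of $w_{\pm,t}$ are eventually constant, so $(u_t,v_t)$ converges. ∎

## B Proofs of the By-Products

### B.1 Proof of Corollary 1

By (8), $U=R-\lambda h$ is a primitive of $\lambda h^2$ between zeros. We have $U_0=0$ and $U_t\to I$. By (9), $U_{T_k-\delta}-U_{T_k+\delta}=2\lambda/\delta+o(1)$. Therefore
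$$\lambda\int_{A_\delta}h_t^2\,dt=I+\frac{2N\lambda}\delta+o(1).\qquad∎$$

### B.2 Proof of Proposition 1

By (2), $\dot w_\pm\in L^2\cap L^\infty$ and $L(\theta_t)$ is bounded. In particular, the orthogonal projection of $\theta_t$ onto $V$ is bounded.

Let $B=w_+w_-$. Equation (1) gives $\lambda\ddot B+\dot B=2\lambda\dot w_+\dot w_-$, an identity that PPF use for small $\lambda$. Hence
$$\dot B_t=2\int_0^te^{-(t-s)/\lambda}\,\dot w_{+,s}\dot w_{-,s}\,ds.$$
So $\dot B\in L^1\cap L^\infty$, and $\Delta=|B|$ is bounded.

By Assumption 2, $\Delta$ is bounded away from zero on some interval $[t_0,\infty)$. On this interval, the functions $h_\pm=\dot w_\pm/w_\pm$ satisfy
$$h_+^2+h_-^2=(\dot B/B)^2-2\dot w_+\dot w_-/B\ \in L^1\cap L^\infty.$$
By (8), the functions $R_{\pm,t}=\ln|w_{\pm,0}/w_{\pm,t}|\mp G_t$ are bounded there. Put $\zeta_t=\nabla\psi_{\Delta_t}(\theta_t)$. By (13),
$$b_t:=\zeta_t+G_t=\tfrac12\ln|w_{+,0}/w_{-,0}|-\tfrac12(R_{+,t}-R_{-,t})$$
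is bounded too.

Below, $C$ denotes positive constants independent of $t\ge t_0$. Since $|\zeta_t|\le|\theta_t|/\Delta_t$, we have $\|G_t\|\le C(1+\|\theta_t\|_\infty)$. Since $G_t\in V$, we have $|\langle G_t,\theta_t\rangle|\le C\|G_t\|$. Every term of the sum $\langle\zeta_t,\theta_t\rangle$ is nonnegative, so
$$\tfrac12\|\theta_t\|_\infty\operatorname{arcsinh}\big(\|\theta_t\|_\infty/C\big)\le\langle\zeta_t,\theta_t\rangle=\langle b_t-G_t,\theta_t\rangle\le C(1+\|\theta_t\|_\infty).$$
The left side is superlinear in $\|\theta_t\|_\infty$, so $\theta_t$ is bounded. Finally, $(u^2+v^2)^2=\Delta^2+4\theta^2$ shows that $(u_t,v_t)$ is bounded. ∎

## C Discrete-Time Theorem

We prove Theorem 2. Let $w$ be a coordinate of $w_\pm$, and let $g_k$ be the matching coordinate of $\pm\nabla L_{\mathcal B_k}(\theta_k)$. Put $z_k=w_{k+1}/w_k$. Then $z_0=1$, and $z_k\to1$ because $w_k$ has a nonzero limit. Dividing (7) by $w_k$ gives
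$$z_k-1=-\gamma g_k+\beta(1-1/z_{k-1}).\tag{15}$$

**Interpolation.** By (15), $g_k\to0$. So every batch $\mathcal B$ that occurs infinitely often satisfies $\nabla L_{\mathcal B}(\theta^{\mathrm{SMGD}})=0$, and hence $L_{\mathcal B}(\theta^{\mathrm{SMGD}})=0$. These batches cover all samples, so $\theta^{\mathrm{SMGD}}\in\mathcal S$.

**Telescoping.** Also by (15),
$$r(z_k)+\beta r(1/z_k)=-(1-\beta)\ln|z_k|-\gamma g_k+\beta(1/z_k-1/z_{k-1}).$$
Let $S_{\pm,m}$ be the $m$-th partial sum of $S_\pm$, and let $G_m=\frac\gamma{1-\beta}\sum_{k=1}^m\nabla L_{\mathcal B_k}(\theta_k)\in V$. Summing over $k=1,\dots,m$ gives
$$S_{\pm,m}=\ln|w_{\pm,0}/w_{\pm,m+1}|\mp G_m+o(1).$$
Thus $S_{+,m}+S_{-,m}\to\ln(\Delta_0/\Delta_\infty)$. Both sequences are eventually nondecreasing, since $r\ge0$ on $(0,\infty)$, so both converge. It follows that
$$|w_{\pm,m+1}|\,e^{\pm G_m}\longrightarrow|w_{\pm,0}|\,e^{-S_\pm}.$$
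This is (12) with $S_\pm$ in place of $I_\pm$. Since $\theta^{\mathrm{SMGD}}\in\mathcal S$, the paragraph "Implicit Regularisation" of Appendix A.2 completes the proof. ∎
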